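# A Nearly Logarithmic Approximation for Technology Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *technology diffusion* problem of Goldberg and Liu, we are given a connected $n$-vertex graph with thresholds $\theta(v)\in\{2,\dots,n\}$. A vertex $v$ activates once it would belong to a connected set of at least $\theta(v)$ active vertices, and we seek a smallest seed set that activates the whole graph. Könemann, Sadeghian and Sanità gave an $O(\min\{r,l\}\log n)$-approximation, where $r$ is the diameter and $l$ is the number of distinct thresholds. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio
$$O\big(\log n+\min\{\,l,\ \log^{\varepsilon}n\cdot\log(1+r)\}\big).$$
This is $O(\log^{1+\varepsilon}n)$ on all instances, which nearly matches the known $\Omega(\log n)$ hardness. We obtain the ratio $O(\log n)$ when $l=O(\log n)$, and also when $r\le 2^{(\log n)^{1-c}}$ for a fixed $c>0$.

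**Keywords:** Approximation Algorithms, Technology Diffusion, Randomized Rounding

## 1 Introduction

A new communication protocol is useful to a network operator only if enough other operators can be reached with it. Whoever promotes the protocol must therefore recruit early adopters, and would like to recruit as few as possible.

Algorithmic work on such questions grew out of the study of viral marketing by Domingos and Richardson [8] and by Kempe, Kleinberg and Tardos [17]. In those models, an individual reacts to her neighbours. Goldberg and Liu [12] observed that the value of a networking technology also depends on distant users, provided that they can be reached through other users. We study their model and determine its approximability up to a factor $\log^\varepsilon n$.

### 1.1 The model

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices. As in [12], each vertex has a threshold $\theta(v)\in\{2,\dots,n\}$. Initially, only the vertices of a *seed set* are active. An inactive vertex $v$ becomes active if its component, in the subgraph induced by $v$ and the active vertices, has size at least $\theta(v)$. A seed set is *feasible* if every vertex eventually becomes active.

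The *technology diffusion* problem (TD) asks for a feasible seed set of minimum size. We write $\mathrm{opt}$ for this size, $r$ for the diameter of $G$, and $\theta_1<\dots<\theta_l$ for the distinct thresholds. Logarithms are binary.

### 1.2 Earlier work and our results

Goldberg and Liu [12] gave an $O(rl\log n)$-approximation for TD. They also gave a reduction from set cover. By [10], it excludes the ratio $o(\log n)$, even for bounded $r$ and $l$, unless NP has $n^{O(\log\log n)}$-time algorithms (randomized ones, if the approximation algorithm is randomized).

Könemann, Sadeghian and Sanità [19] improved the ratio to $O(\min\{r,l\}\log n)$. This is the best published guarantee for general graphs that we know of, and it can be polynomial in $n$. Esfandiari et al. [9] asked whether the dependence on $r$ and $l$ can be avoided, and obtained an $O(\log l)$-approximation on spiders. Our main result answers their question for all graphs.

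**Theorem 1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for TD that always returns a feasible seed set and, with probability at least $1-1/n$, achieves the ratio*
$$O\Big(\log n+\min\big\{\,l,\ \log^{\varepsilon}n\cdot\log(1+\min\{r,\mathrm{opt}\})\big\}\Big).$$
*In particular, TD has a randomized polynomial-time $O(\log^{1+\varepsilon}n)$-approximation. The ratio $O(\log n+l)$ is achieved deterministically.*

The hidden constant and the degree of the running time depend on $\varepsilon$. Unlike the algorithms of [19], ours use linear programming.

The proof identifies several sources of logarithmic loss and arranges for them to add instead of multiply. Section 2 buys a *base set* of $O(\mathrm{opt}\log n)$ seeds, which creates slack in all remaining requirements. Section 3 shows that an optimal solution can then be imitated by a structure of polynomially many possible local states, and rounds a linear program over these states. Ordinary rounding would need $\Theta(\log n)$ samples. We show that $O(\log\log n)$ samples and a cheap repair step suffice. Section 4 gives the bound in terms of $l$.

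We build on several known ideas.

- Separating large from small fractional values inside the ellipsoid method comes from work on knapsack-cover inequalities [5, 3], and was used for spiders in [9]. Our greedy connection arguments follow those for online and priority Steiner trees [16, 6].
- Recursive splitting of a tour is used by Chekuri and Pál [7]. In their work on group Steiner trees, Hajiaghayi and Yun [15, Section 4] describe approximate split points through ratios of ball sizes, revealing cheap descriptions first. Lemma 3.1 is a variant of their representation that keeps every visit and bounds a depth-weighted cost.
- The rounding follows Garg, Konjevod and Ravi [11] and its extensions to recursive decompositions [13, 1]. The rebuilding schedule in Lemma 3.2 is of the kind introduced by Bentley and Saxe [2]. The repair step is inspired by quasi-uniform sampling [20].
- Section 4 uses the greedy profits of Khuller, Purohit and Sarpatwar [18].

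Throughout, we assume that $n$ exceeds a suitable constant, since smaller instances can be solved by enumeration.

## 2 Base sets

We call the integers $t\in[n]=\{1,\dots,n\}$ *times*, and let $F_t=\{v:\theta(v)\le t\}$. Note that $F_n=V$. Fix an *anchor* $s\in V$. For a set $X\ni s$, let $C_t(X)$ be the vertex set of the component of $s$ in $G[X\cup F_t]$. It grows with both $t$ and $X$. We say that $X$ *satisfies* $t$ if $|C_t(X)|\ge t$, and that $X$ is *good* if it satisfies all times.

**Lemma 2.1.** *Every good set is feasible. For some anchor, there is a good set of size at most $3\,\mathrm{opt}$.*

*Proof.* Start the process from a good set $X$, and let $A$ be the final active component of $s$. If $|A|<n$, then $C_{|A|+1}(X)$ contains a vertex $v\notin A$ adjacent to $A$. Either $v\in X$ or $\theta(v)\le|A|+1$. So $v$ is eventually active, a contradiction.

Goldberg and Liu [12, Lemma 2.1 of the full version] proved that there is an ordering $v_1,\dots,v_n$ of $V$ in which every prefix is connected and at most $2\,\mathrm{opt}$ indices $t$ have $t<\theta(v_t)$. Take $s=v_1$, and let $X$ consist of $s$ and these vertices $v_t$. Then $\{v_1,\dots,v_t\}\subseteq C_t(X)$ for all $t$. ∎

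Our algorithms try all $s\in V$ and $k\in[n]$, discard unsuccessful runs, and return the smallest good set found, or $V$ if none is found. In the analysis, we may thus assume that $k\le3\,\mathrm{opt}$ and that a good set of size at most $k$ exists. We call every such set a *target*.

Following [19], let $\Gamma_t(v)$ be the component of $v$ in $G[\{v\}\cup F_t]$. If $v\in C_t(X)$, then $\Gamma_t(v)\subseteq C_t(X)$. Following a path towards $s$ until it first meets $X$, we see that
$$C_t(X)=\bigcup_{v\in X\cap C_t(X)}\Gamma_t(v).\tag{1}$$

At time $t$, give an edge length $0$ if both ends are in $F_t$, and length $1$ otherwise. Let $d_t$ be the resulting shortest-path distance, and let $B_t(u,\rho)$ denote a closed ball. Then $d_t\le r$, and $d_t$ is nonincreasing in $t$. To *buy the link* from $p$ to $q$ at time $t$ is to add as seeds all vertices of a shortest $p,q$-path that are outside $F_t\cup\{p\}$. This adds at most $d_t(p,q)$ seeds. If $p$ is in the component of $s$ at time $t$, then so is $q$ afterwards.

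Let $a_X(u)$ be the first time $t$ with $u\in C_t(X)$.

**Lemma 2.2.** *For any $X\ni s$, one can compute a tree $T_X$ on $X$ and distinct even positions $\mathrm{pos}(v)\in[0,4|X|)$, with $\mathrm{pos}(s)=0$, such that the following hold for all $u,v\in X$.*

*(a) The $u,v$-path of $T_X$ has at most $|\mathrm{pos}(u)-\mathrm{pos}(v)|/2$ edges.*

*(b) If $t\ge\max\{a_X(u),a_X(v)\}$, then the ends of each edge of this path are joined in $G$ by a path with interior in $F_t$. In particular, $d_t(u,v)\le|\mathrm{pos}(u)-\mathrm{pos}(v)|$.*

*Proof.* Start with the tree $\{s\}$ and consider $t=1,\dots,n$. While some vertices of $X\cap C_t(X)$ are missing from the tree, take a path in $G[C_t(X)]$ with fewest edges from a tree vertex to a missing vertex. Its interior lies in $F_t$. Make its last vertex a child of its first.

All tree edges between $v$ and $s$ are created by time $a_X(v)$. Let $\mathrm{pos}(v)$ be twice the number of steps that a depth-first traversal takes before first reaching $v$. Both claims follow, as a path with interior in $F_t$ has length at most $2$. ∎

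Put $\eta=1/24$. Let $Q$ be the polytope of all $(x,y)\in[0,1]^V\times[0,1]^{V\times[n]}$ such that $x(V)\le k$ and, for all $u$ and $t$,
$$\sum_{v:\,u\in\Gamma_t(v)}x_v\ge y_{u,t},\qquad x(B_t(u,\rho))\ge\frac\rho2\,y_{u,t}\quad(\rho=1,\dots,d_t(u,s)).\tag{2}$$
For a target $X$, let $x^X$ be its incidence vector, and let $y^X_{u,t}$ indicate whether $u\in C_t(X)$. Then $(x^X,y^X)\in Q$. The first inequality follows from (1). For the second, follow a path in $C_t(X)$ from $u$ towards $s$ until the distance from $u$ first equals $\rho$. This part of the path has at least $\rho$ edges of length one, and each has an end in $X$.

**Lemma 2.3.** *Given $(x,y)\in Q$, one can compute in polynomial time a set $S\ni s$ of size $O(k\log n)$ such that $u\in C_t(S)$ whenever $y_{u,t}\ge\eta$.*

*Proof.* Call such pairs $(u,t)$ *heavy*, and say that $v$ covers $(u,t)$ if $u\in\Gamma_t(v)$. By (2), $x/\eta$ is a fractional cover of the heavy pairs. The greedy set cover algorithm therefore finds a cover $D$ of size $O(k\log n)$.

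Start with $S=D\cup\{s\}$, and process the heavy pairs in order of time. If $u\notin C_t(S)$, buy a shortest link at time $t$ from $C_t(S)$ to $u$.

Each purchase brings a vertex of $D$ that covers $(u,t)$ into the component of $s$. That vertex was not there before, and it stays there at later times. So there are at most $|D|$ purchases, and the links of length at most $2$ cost at most $2|D|$.

For $\rho=1,2,4,\dots$, consider the purchases of length in $(2\rho,4\rho]$. If the purchase for $(u',t')$ precedes that for $(u,t)$, then $d_t(u,u')>2\rho$. As $B_{t'}(u',\rho)\subseteq B_t(u',\rho)$, the balls $B_t(u,\rho)$ of these purchases are pairwise disjoint. By (2), each has $x$-value at least $\eta\rho/2$. These links therefore cost at most $8k/\eta$ in total. There are $O(\log n)$ values of $\rho$. ∎

A *cut* for $S$ is a probability vector $\lambda$ on the pairs $(u,t)$ with $u\notin C_t(S)$ such that $\lambda\cdot y^X\ge\eta$ for every target $X$.

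**Lemma 2.4.** *Suppose that a deterministic polynomial-time procedure, given a set $S\ni s$, either accepts $S$ or returns a cut for it. Then an accepted set of size $O(k\log n)$ can be found in deterministic polynomial time.*

*Proof.* Intersect $Q$ with the inequalities $\lambda\cdot y\ge\eta$ for all cuts that the procedure can return. The resulting polytope is nonempty, and its inequalities have polynomial encoding length. Run the ellipsoid method [14] to find a point in it.

If a query point is outside $Q$, return a violated inequality. Otherwise, compute $S$ by Lemma 2.3 and call the procedure. Stop if it accepts. If it returns $\lambda$, then $\lambda\cdot y<\eta$, because no pair in the support of $\lambda$ is heavy. So the cut separates the query point. A point of the polytope cannot be separated, and hence some set is accepted within polynomially many steps. ∎

We call $S$ the *base set*, and $\delta_t=t-|C_t(S)|$ the *deficit* at time $t$. Only times with $\delta_t>0$ need further attention. Every target $X$ has $|C_t(X)\setminus C_t(S)|\ge\delta_t$.

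## 3 An $O(\log n+\log^\varepsilon n\,\log(1+r))$ approximation algorithm

Fix $0<\varepsilon\le1$. Constants in this section may depend on $\varepsilon$. Let $R$ be the least power of two that is at least $\min\{r,4k\}$, and put
$$H=1+\log R,\qquad h=\lceil8/\varepsilon\rceil,\qquad \kappa=\lceil(\varepsilon/4)\log_6\log n\rceil .$$
Our goal is a good set of size $O(k\log n+kH\log^\varepsilon n)$.

Given a base set $S$, define the *exposure time* $e(v)$ as the first $t$ at which $v$ is in or adjacent to $C_t(S)$. The definitions give two facts.

- **(E1)** If $e(v)\le t$ and $Z\supseteq S\cup\{v\}$, then $\Gamma_t(v)\subseteq C_t(Z)$.
- **(E2)** If $e(v)>t$, then $\Gamma_t(v)\cap C_t(S)=\emptyset$.

Thus an exposed seed needs no connection, and behaves like a set in set cover. The main work concerns seeds that are used before they are exposed.

### 3.1 Routes

A *route* at time $t$ is a rooted tree whose nodes are labelled by ordered pairs of vertices. The root has depth $1$ and a label $(p_0,p_0)$, where $p_0$ is the *start* of the route. A node labelled $(p,q)$ is one of the following:

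- a *split* at a vertex $m$, with three children labelled $(p,m)$, $(m,m)$ and $(m,q)$;
- a *link*, which is a leaf of length $d_t(p,q)$;
- a *visit* to a vertex $v$, which is a leaf of length $d_t(p,v)+d_t(v,q)$.

The *cost* of a route is the sum, over its leaves, of depth times length. The *trace* of a node is the sequence of labels at depths $1,\kappa+1,2\kappa+1,\dots$ on the path from the root to the node, inclusive.

A *dyadic interval* has the form $[i2^j,(i+1)2^j)$ for integers $i,j\ge0$. We identify the vertices of a target with their positions. For a set $P$ of positions in a dyadic interval $J$, let $\sigma(J,P)$ be the total length of the dyadic intervals $J'\subseteq J$ that meet $P$.

**Lemma 3.1.** *There are a bound $W=O(\log n)$ and polynomial-time computable families $\mathcal L_t$ of sequences with the following property. Let $X$ be a target, $J$ a dyadic interval with $|J|\le R$, and $p_0\in P\subseteq X\cap C_t(X)$, where all positions of $P$ lie in $J$. Then some route at time $t$ with start $p_0$ visits exactly the vertices of $P$, once each, has depth at most $W$, has all its traces in $\mathcal L_t$, and costs $O((\log\log n)^2\,\sigma(J,P))$.*

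*Proof.* We omit the subscript $t$. Let $\Lambda\ge4$ be the least power of two that is at least $\log n$, and put $\rho_j=4|J|/\Lambda^j$. For $v\in P$ and $j\ge0$, define
$$D_j(v)=\log\frac{|B(v,4\rho_j)|}{|B(v,\rho_{j+2})|}.$$
The *grade* $g_j(v)$ is the least integer $g\ge0$ with $D_j(v)\le2^g\log\Lambda$. Since $4\rho_j\le\rho_{j-1}$, telescoping gives $\sum_jD_j(v)\le3\log n$. Only $O(\log n/\log\Lambda)$ indices $j\ge0$ have $\rho_j>1$, so
$$\sum_{j:\,\rho_j>1}2^{g_j(v)}\log\Lambda\ \le\sum_{j:\,\rho_j>1}\big(\log\Lambda+2D_j(v)\big)=O(\log n).\tag{3}$$

For a radius $\rho$, scan $V$ in nonincreasing order of $|B(\cdot,\rho)|$, breaking ties in a fixed way. Keep a vertex if its ball is disjoint from the balls of those already kept. The kept vertices form the *$\rho$-net*. Every vertex $x$ has a *representative* in the net that is within distance $2\rho$ of $x$ and is scanned no later than $x$.

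*Construction.* Each node receives a half-open real interval $I$. The root receives $J$ extended by $|J|$ to the left and by $2|J|$ to the right. A node whose interval contains no point of $P$ is a link. If its interval contains exactly one point, it is a visit to that point.

Any other node is a split. Its *phase* is the index $j$ with $\rho_{j+1}<|I|\le\rho_j$; note that $\rho_j>1$. By induction, the ends of $I$ are multiples of $\rho_{j+2}$. So $I$ consists of at most $\Lambda^2$ *cells* of length $\rho_{j+2}$.

Let $g$ be the smallest value of $g_j$ on $P\cap I$. Among the cells containing a point of grade $g$, take a median cell $c$, and choose such a point $x$ in $c$. Split at the representative $m$ of $x$ in the $\rho_{j+2}$-net. The three children receive the part of $I$ to the left of $c$, the cell $c$, and the part to the right of $c$. The outer parts may be empty. We call $(j,g)$ the *stage* of the split.

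*Depth.* Along a path from the root, the stages are lexicographically nondecreasing. While the stage remains $(j,g)$, each step at least halves the number of cells containing a point of grade $g$. So a stage lasts for at most $2\log\Lambda+1$ splits. All grades are $O(\log\log n)$, and hence a phase lasts for $O((\log\log n)^2)$ splits.

Let $v\in P$ lie in the interval of the last split on the path. Every stage $(j,g)$ on the path has $g\le g_j(v)$. By (3), the path has $O(\log n)$ nodes. This defines $W$.

*Traces.* We encode the trace of any node by $O(\log n)$ bits. This is trivial for the root. For another node, take $v$ as above for the path to it, and first record $v$, $p_0$ and $|J|$.

Consider a split of stage $(j,g)$ on the path, with chosen point $x$ and representative $m$. Lemma 2.2 gives $d(v,x)\le\rho_j$, so $m\in B(v,2\rho_j)$. List the vertices of the $\rho_{j+2}$-net in $B(v,2\rho_j)$ in scanning order. Those up to $m$ have disjoint balls of radius $\rho_{j+2}$. Each of these balls has at least $|B(x,\rho_{j+2})|$ vertices and lies in $B(x,4\rho_j)$. The index of $m$ in the list is therefore at most $2^{D_j(x)}$. So $j$ and this index specify $m$, using $O(2^g\log\Lambda)$ bits in a self-delimiting code.

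After the first label, each vertex in the trace is either inherited from the preceding label of the trace or introduced by one of the $\kappa$ splits in between. In the first case, we spend $O(1)$ bits. In the second, we use the code above. The splits of one stage are consecutive, so they account for $O(1+\log\Lambda/\kappa)=O(1)$ entries of the second kind. Summing over $g\le g_j(v)$ and then over $j$, we obtain $O(\log n)$ bits by (3).

Decoding uses only $d_t$. We let $\mathcal L_t$ consist of the sequences obtained by decoding all bit strings of up to this length.

*Cost.* The two vertices in a label correspond to the two ends of the node's interval. Say that such a vertex has *error* $\Delta$ if it is within distance $2\Delta$ of a point of $P$ whose position is within $\Delta$ of the corresponding end. By Lemma 2.2, a leaf with interval $I$ and errors $\Delta,\Delta'$ has length at most $|I|+3\Delta+3\Delta'$.

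The two entries of the root label have error $4|J|$. They are inherited by the first and last leaves, whose intervals have length at least $|J|$ because every chosen cell lies in $J$. A split with interval $I$ creates four entries of error $|c|\le|I|/\Lambda$, and each is inherited by one leaf. As $W=O(\Lambda)$, the cost is
$$O\Big(\sum_{\text{leaves}}\mathrm{depth}\cdot|I|+\sum_{\text{splits}}|I|\Big)=O\Big(|J|+\sum_{\text{splits}}|I|\Big).$$
The equality holds because the children of a split partition its interval.

A real number lies in the intervals of $O((\log\log n)^2)$ splits of any one phase. The intervals of phase $0$ lie in the root interval, of length $4|J|$. For $j\ge1$, we have $\rho_j\le|J|$, and the intervals of the splits of phase $j$ are covered by the dyadic intervals of length $\rho_j$ that meet $P$, each extended by $\rho_j$ on both sides. Summing over the phases proves the bound. ∎

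### 3.2 Plans

A route operates at a single time, whereas the seeds of a target connect at many different times. We therefore attach routes to one another.

A *plan* is a rooted tree made of a root node, routes and *hubs*. Every visit to $v$ in a route at time $t$ has one child, a hub labelled $(t,v)$. A route at time $t'$ with start $p$ is attached in one of two ways:

- below the root node, at cost $d_{t'}(C_{t'}(S),p)$;
- below a hub $(t,v)$ with $t\le t'$, at cost $d_{t'}(v,p)$.

The cost of a plan is the sum of its route costs, its attachment costs and its number of hubs. A plan is *admissible* if:

- every route at time $t$ has depth at most $W$ and all its traces in $\mathcal L_t$;
- every path from the root meets at most $h$ routes;
- no node has more than $n$ attached routes with the same time and start.

A hub $(t',v)$ *serves* the pair $(u,t)$ if $t'\le t<e(v)$ and $u\in\Gamma_t(v)$. A vertex $v$ serves $(u,t)$ *directly* if $e(v)\le t$ and $u\in\Gamma_t(v)\setminus C_t(S)$.

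**Lemma 3.2.** *There is a bound $\Phi=O(kH\log^{\varepsilon/4}n\,(\log\log n)^2)$ such that every target $X$ has an admissible plan of cost at most $\Phi$ with the following property. For each $t$, at least half of the pairs $(u,t)$ with $u\in C_t(X)\setminus C_t(S)$ are served by a hub, or directly by a vertex of $X$.*

*Proof.* Write $a=a_X$. By (1), each $u\in V$ can be given an *owner* $v\in X$ with $a(v)\le a(u)$ and $u\in\Gamma_{a(u)}(v)$.

We consider the dyadic intervals of length at most $R$ that meet $X$. Those of length $R/2^i$ form *level* $i$, where $0\le i<H$. Each level has total length at most $4k+R\le12k$. For such an interval $J$, put
$$\tau(J)=\min_{v\in X\cap J}\max\{a(v),e(v)\},\qquad \omega_J(t)=|\{u: a(u)\le t\text{ and the owner of }u\text{ is in }J\}|.$$
Let $\tau^-(J)$ be the value of $\tau$ on the parent interval of $J$, or $1$ if $J$ is on level $0$. Then $\tau^-(J)\le\tau(J)$.

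*Generations.* Let $L=\lfloor\log n\rfloor+1$. For $0\le j<L$, let $t(J,j)$ be the first time $t\ge\tau^-(J)$ at which $\omega_J(t)\ge2^j$ or $t=\tau(J)$. Number the pairs $(i,j)$ by *generations* $\gamma=iL+j+1\in[HL]$.

For $v\in X$, put $t_\gamma(v)=t(J,j)$, where $J$ is the interval of level $i$ containing $v$. The time $t(J,j)$ is nondecreasing in $j$ and lies between $\tau^-(J)$ and $\tau(J)$. Hence $t_\gamma(v)$ is nondecreasing in $\gamma$, and the sets
$$P_0=\emptyset,\qquad P_\gamma=\{v\in X:a(v)\le t_\gamma(v)\}$$
form an increasing sequence.

Let $\beta$ be the least integer with $\beta^h>HL$. Since $HL=O(\log^2n)$, we have $\beta=O(\log^{\varepsilon/4}n)$. Write $\gamma$ in base $\beta$, and obtain $\gamma^-$ by replacing its lowest nonzero digit with zero.

*Routes.* Let $\gamma=iL+j+1$. A *block* of generation $\gamma$ is a maximal interval $J$ of level at least $i$ that meets $P_\gamma$ and misses $P_{\gamma^-}$. The function $t_\gamma$ has a single value $t$ on $X\cap J$, and $P_\gamma\cap J\subseteq C_t(X)$. For each block, take the route at time $t$ that Lemma 3.1 gives for $P_\gamma\cap J$, with any start $p$ in this set. These routes have the following property.

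$(*)$ *Each $v\in P_\gamma$ is visited, at a time at most $t_\gamma(v)$, by a route whose generation is in the sequence $\gamma,\gamma^-,(\gamma^-)^-,\dots$*

Indeed, take the last generation $\gamma'$ in this sequence with $v\in P_{\gamma'}$. The unit interval containing $v$ lies in a block of generation $\gamma'$.

*Attachments.* Consider a block $J$, with $\gamma,i,t,p$ as above.

- If $J$ is on level $i=0$, attach its route to the root. The cost is at most $d_t(s,p)\le\min\{r,4k\}\le|J|$.
- If $J$ is on level $i>0$, again attach its route to the root. As $t\ge\tau^-(J)$, the parent interval contains some $v$ with $a(v)\le t$ and $e(v)\le t$. The cost is at most $1+d_t(v,p)\le3|J|$.
- If the level of $J$ exceeds $i$, then by maximality its parent contains some $v\in P_{\gamma^-}$. Attach the route to the hub for $v$ given by $(*)$ for $\gamma^-$. The time of this hub is at most $t_{\gamma^-}(v)\le t_\gamma(v)=t$. The cost is $d_t(v,p)\le2|J|$.

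In the last case, the parent route's generation has fewer nonzero digits than $\gamma$. So each path meets at most $h$ routes. Also, a vertex is the start of at most $HL\le n$ routes. The plan is therefore admissible.

*Cost.* A block contributes $O((\log\log n)^2\sigma(J,P_\gamma\cap J))$, including its attachment and its hubs. Fix a dyadic interval $J'$, and let $\gamma_0$ be the first generation such that $J'$ meets $P_{\gamma_0}$. Generation $\gamma$ counts $J'$ in at most one of the sums $\sigma$, and does so only if $\gamma^-<\gamma_0\le\gamma$.

For each position of the lowest nonzero digit of $\gamma$, this condition determines $\gamma^-$. So at most $h\beta$ generations count $J'$. The sums $\sigma$ thus total at most $12kH\cdot h\beta$, which gives the bound $\Phi$.

*Service.* Fix $t$, and let $u\in C_t(X)\setminus C_t(S)$ have owner $v$. If $e(v)\le t$, then $v$ serves $(u,t)$ directly. Otherwise $v$ lies in a maximal interval $J$ with $\tau(J)>t$, and $u$ is counted by $\omega_J(t)$. These maximal intervals are disjoint, and each has $\tau^-(J)\le t$.

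Take one of them with $\omega_J(t)>0$. Put $j=\lfloor\log\omega_J(t)\rfloor$ and $t'=t(J,j)$. Then $t'\le t<\tau(J)$, so $\omega_J(t')\ge2^j>\omega_J(t)/2$. Let $u'$ be counted by $\omega_J(t')$, and let $v'$ be its owner. Since $a(v')\le t'$, property $(*)$ provides a hub for $v'$ with time at most $t'$. Since $\tau(J)>t$, we have $e(v')>t$. So this hub serves $(u',t)$, and $u'\in C_t(X)\setminus C_t(S)$ by (E2). Summing over the maximal intervals completes the proof. ∎

### 3.3 A linear program over plans

Extend the label of each route node by its time and its depth in the route. The *checkpoints* of a plan are the root, the hubs, and the route nodes of depths $1,\kappa+1,2\kappa+1,\dots$. The *state* of a node lists the labels of its proper ancestors that are checkpoints, followed by its own label. Write $z\preceq z'$ if the state $z$ is a prefix of, or equal to, $z'$. The *weight* $w(z)$ is the depth for a route node, and is $1$ for the root and for hubs.

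We keep only the states that involve at most $h$ routes, have depths at most $W$, and have their traces in the families $\mathcal L_t$. Since $h$ is constant, they can be listed in polynomial time.

A *move* at a route state is a link, a visit to a given vertex, or a split at a given vertex. A move at the root or at a hub is the attachment of one route with a given time and start. A state and a move determine the states of the resulting children. We keep the moves for which all these states were kept. No state can recur below itself.

For a move $\alpha$ at $z$, let $w(\alpha)=w(z)$. Let $\mathrm{len}(\alpha)$ be its leaf length or attachment cost, or $0$ for a split. Let $n_{\alpha,z'}$ be the number of its children with state $z'$.

The linear program (LP) has the following nonnegative variables, where $t$ ranges over times with $\delta_t>0$:

- $\xi_z$ and $\xi_\alpha$ for states and moves;
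- $x_v$ for vertices;
- $f_{z,u,t}$ whenever the hub state $z$ serves $(u,t)$;
- $g_{v,u,t}$ whenever $v$ serves $(u,t)$ directly.

Abbreviate
$$\bar f_z(u,t)=\sum_{z'\succeq z}f_{z',u,t},\qquad \hat y_{u,t}=\bar f_{\rm root}(u,t)+\sum_vg_{v,u,t}.$$
By (E2), $\hat y$ is supported on pairs with $u\notin C_t(S)$. The constraints are
$$
\begin{aligned}
&\xi_{\rm root}=1,\qquad \xi_z=\textstyle\sum_\alpha n_{\alpha,z}\xi_\alpha &&\text{for } z\ne\text{root},\\
&\textstyle\sum_{\alpha\text{ at }z}\xi_\alpha=\xi_z&&\text{for route states }z,\\
&\xi_\alpha\le n\,\xi_z&&\text{for attachments $\alpha$ at }z,\\
&\textstyle\sum_\alpha w(\alpha)\,\mathrm{len}(\alpha)\,\xi_\alpha+\sum_{\text{hubs }z}\xi_z\le\Phi,\\
&\bar f_z(u,t)\le\xi_z,\qquad \textstyle\sum_u\bar f_z(u,t)\le\delta_t\xi_z&&\text{for checkpoint states }z,\\
&g_{v,u,t}\le x_v,\qquad \textstyle\sum_ug_{v,u,t}\le\delta_tx_v,\\
&x_v\le1,\qquad x(V)\le k,\qquad\textstyle\sum_u\hat y_{u,t}=\delta_t/2 .
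\end{aligned}
$$
A solution is *light* if $\hat y_{u,t}\le\eta$ for all pairs.

**Lemma 3.3.** *Given $S$, one can find in deterministic polynomial time either a light solution of (LP) or a cut for $S$.*

*Proof.* We first show that every target $X$ gives a solution with $\hat y\le y^X$. Let $\xi$ count the states and moves of the plan in Lemma 3.2, and let $x=x^X$. At time $t$, at least $\delta_t/2$ pairs $(u,t)$ with $u\in C_t(X)$ are served. Distribute a total of $\delta_t/2$ over them, giving at most $1$ to each. Record each amount in the variable of one hub or vertex that serves the pair.

If a checkpoint state $z$ occurs in the plan, then $\xi_z\ge1$, and its constraints hold. If it does not occur, then $\bar f_z=0$. The remaining constraints are immediate.

Now minimize $\max\hat y_{u,t}$ over (LP). If the minimum exceeds $\eta$, an optimal dual solution gives a probability vector $\lambda$ on pairs with $u\notin C_t(S)$ such that $\lambda\cdot\hat y>\eta$ for all solutions. Then $\lambda\cdot y^X>\eta$ for all targets, so $\lambda$ is a cut. ∎

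Fix a light solution. For a real $c\ge0$, let $\langle c\rangle$ be a random integer in $\{\lfloor c\rfloor,\lceil c\rceil\}$ with mean $c$. We grow a random tree from the root, making all choices independently.

- A root or hub node with state $z$ creates, for each attachment $\alpha$ at $z$, $\langle\xi_\alpha/\xi_z\rangle$ copies of the child of $\alpha$.
- A route node with state $z$ chooses one move, taking $\alpha$ with probability $\xi_\alpha/\xi_z$. For each child of $\alpha$, with state $z'$, it creates $\langle w(z')/w(z)\rangle$ copies.

Thus each child of a split gets one or two copies, and the hub below a visit survives with probability $1/w(z)$. A route node has at most $6$ children, and any other node has at most $n^3$. Since $W=O(\log n)$ and $h$ is constant, the tree has polynomial size. By induction, the expected number of nodes with state $z$ is $w(z)\xi_z$.

Buy the links corresponding to all attachments and route leaves of this tree, and add the vertices of its hubs. We call the resulting set $Y$ a *sample*. The cost constraint gives $\mathbb E|Y|\le\Phi$.

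Suppose that the first vertex in the label of a route node at time $t$ is in $C_t(S\cup Y)$. Then so are its second vertex and all vertices visited below it in that route. This follows by induction, as every child of a split has at least one copy. Applying it route by route, we obtain
$$v\in Y\cap C_t(S\cup Y)\quad\text{for every sampled hub }(t,v).\tag{4}$$

**Lemma 3.4.** *There is a bound $K=O(\log^{\varepsilon/4}n\,\log\log n)$ with the following property. Let $\varphi\ge0$ be a function on hub states with $\sum_{z'\succeq z}\varphi(z')\le\xi_z$ for every checkpoint state $z$. Give each sampled hub with state $z$ the value $\varphi(z)/\xi_z$, and let $N$ be the total value. Then $\mathbb EN=\sum_z\varphi(z)$ and $\mathbb EN^2\le K\,\mathbb EN$.*

*Proof.* The first claim follows from the expected numbers of hubs. For a sampled checkpoint $\nu$ with state $z$, let $N_\nu$ be the value in its subtree. The conditional mean of $N_\nu$ depends only on $z$, and we denote it by $\mu_\nu=\mu_z$. The hubs at or below nodes with state $z$ are exactly those whose states extend $z$, and each is at or below only one such node. Hence
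$$w(z)\xi_z\mu_z=\sum_{z'\succeq z}\varphi(z')\le\xi_z,\qquad\text{so}\qquad\mu_z\le1/w(z).$$

The *successors* of $\nu$ are the nearest checkpoints strictly below it. Let $A_\nu$ be the value of $\nu$ itself, which is zero unless $\nu$ is a hub, plus the sum of $\mu_{\nu'}$ over its successors $\nu'$. Given the successors, their subtrees are independent. So, given the state of $\nu$,
$$\mathbb EN_\nu^2\le\mathbb EA_\nu^2+\mathbb E\sum_{\nu'}N_{\nu'}^2 .$$
Iterating from the root yields $\mathbb EN^2\le\mathbb E\sum_\nu A_\nu^2$, where $\nu$ ranges over all sampled checkpoints.

A checkpoint in a route has at most $6^\kappa$ successors. By the Cauchy–Schwarz inequality, it has $A_\nu^2\le6^\kappa\sum_{\nu'}\mu_{\nu'}/w(\nu')$.

At the root or at a hub, the numbers of copies of the different children are independent, and each has variance at most its mean. Since all $\mu_{\nu'}\le1$, we get $\mathbb EA_\nu^2\le\mu_\nu^2+\mu_\nu\le2\mu_\nu$, given the state. Consequently,
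$$\mathbb EN^2\le(6^\kappa+2)\,\mathbb E\sum_\nu\frac{\mu_\nu}{w(\nu)}=(6^\kappa+2)\,\mathbb E\sum_\nu\frac{N_\nu}{w(\nu)}.$$
Along any path from the root, the reciprocals of the weights sum to at most $1+h(2+\ln W)$. So we may take $K=(6^\kappa+2)(1+h(2+\ln W))$. ∎

Lightness now allows a few samples to cover more than the entire deficit.

**Lemma 3.5.** *Let $\delta>0$, and suppose that an experiment produces nonnegative random variables $N_u$ for $u\in V$. Write $N(A)=\sum_{u\in A}N_u$. Assume that $\mathbb EN(V)\ge\delta/4$ and that, for all $u\in V$ and $A\subseteq V$,*
$$\mathbb EN_u\le\eta,\qquad\mathbb EN_u^2\le K'\,\mathbb EN_u,\qquad\mathbb EN(A)^2\le K'\delta\,\mathbb EN(A).$$
*Repeat the experiment independently $\lceil256K'\rceil$ times. With probability at least $3/4$, at least $3\delta$ vertices $u$ have $N_u>0$ in some repetition.*

*Proof.* Say that $u$ is *hit* if $N_u>0$. Suppose that fewer than $3\delta$ vertices have been hit so far, and let $A$ be the set of the others. In the next repetition, $\mathbb EN(A)\ge\delta/4-3\eta\delta=\delta/8$.

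Let $D$ be the number of vertices of $A$ hit in this repetition, and put $c=1/(2K')$. We have $\mathbf 1[N_u>0]\ge2cN_u-c^2N_u^2$ and $\delta\ge2cN(A)-c^2N(A)^2/\delta$. Hence
$$\min\{\delta,D\}\ge2cN(A)-c^2\sum_{u\in A}N_u^2-c^2N(A)^2/\delta .$$
The right side has expectation at least $\mathbb EN(A)/(2K')\ge\delta/(16K')$.

Sum $\min\{\delta,D\}$ over the repetitions that begin with fewer than $3\delta$ vertices hit. This sum never exceeds $4\delta$. If the failure probability is $p$, its expectation is at least $256K'\cdot p\cdot\delta/(16K')=16p\delta$. Thus $p\le1/4$. ∎

For $X\supseteq S$, define
$$U_t(X)=\bigcup\{\Gamma_t(v):v\in X,\ a_X(v)\le t<e(v)\}.$$
This set grows with $X$, and by (E2) it lies in $C_t(X)\setminus C_t(S)$. Call a time $t$ with $\delta_t>0$ *far* if $\sum_u\bar f_{\rm root}(u,t)\ge\delta_t/4$, and *near* otherwise. A near time has $\sum_{u,v}g_{v,u,t}\ge\delta_t/4$.

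**Corollary 3.6.** *(a) If $t$ is far and $X$ is the union of $S$ with $\lceil256K\rceil$ independent samples, then $|U_t(X)|\ge3\delta_t$ with probability at least $3/4$.*

*(b) Suppose that, in each of $512$ rounds, every vertex $v$ is selected independently with probability $x_v$. Any given near time is satisfied by the union of $S$ and the selected vertices with probability at least $3/4$.*

*Proof.* For (a), let $N_u$ be the total value for $\varphi(z)=f_{z,u,t}$. The checkpoint constraints allow us to apply Lemma 3.4 to this function, and also to $\varphi(z)=\sum_{u\in A}f_{z,u,t}/\delta_t$. So Lemma 3.5 applies with $K'=K$ and $\delta=\delta_t$. By (4), every hit vertex lies in $U_t(X)$.

For (b), let $N_u$ be the sum of $g_{v,u,t}/x_v$ over the vertices $v$ selected in one round. This is a sum of independent terms in $[0,1]$, with mean at most $\eta$. Likewise, $N(A)$ is a sum of independent terms in $[0,\delta_t]$, with mean at most $\delta_t$. Apply Lemma 3.5 with $K'=2$, and then (E1). ∎

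### 3.4 Keeping few samples

To satisfy all far times by Corollary 3.6(a), we would take $\Theta(\log n)$ sets, which is too expensive. We keep only $O(\log\log n)$ of them and repair the times left unsatisfied. The repair is cheap because a seed needs a connection only until its exposure time.

**Lemma 3.7.** *Let $X_1,\dots,X_M\supseteq S$, where $M=O(\log n)$. Suppose that each far time $t$ has $|U_t(X_j)|\ge3\delta_t$ for at least half of the indices $j$. In randomized polynomial time, one can find a set $Z\supseteq S$ that satisfies all far times and has*
$$\mathbb E|Z|=O\Big(|S|+\frac{\log\log n}{M}\sum_j|X_j\setminus S|\Big).$$

*Proof.* *Repair paths.* Fix $j$, write $a=a_{X_j}$, and apply Lemma 2.2 to $X_j$. List $s$ first, followed by the vertices $v\in X_j$ with $a(v)<e(v)$ in nondecreasing order of $e(v)$. The *predecessor* of a listed vertex $v\ne s$ is an earlier listed vertex closest to it in position. Let $\Pi_j(v)$ be the vertex set of the path in $T_{X_j}$ between them.

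The vertices whose position differs from their predecessor's by at least $\rho$ are pairwise at least $\rho$ apart, and are at least $\rho$ from $s$. So there are at most $4|X_j|/\rho$ of them. Summing over the integers $\rho\le4|X_j|$ gives
$$\sum_v|\Pi_j(v)|=O(|X_j|\log n).\tag{5}$$

The paths have the following property.

$(**)$ *Suppose that $Z\supseteq S$ contains $\Pi_j(v)$ for all listed $v$ with $t<e(v)\le t'$. Then $C_t(Z)$ contains every $v\in X_j$ with $a(v)\le t<e(v)\le t'$.*

To see this, follow predecessors from $v$ to the first vertex $v^*$ with $e(v^*)\le t$. It exists since $e(s)=1$. Being listed, it has $a(v^*)\le t$. The paths followed lie in $Z$, and their union contains the tree path from $v$ to $v^*$. Now $v^*\in C_t(Z)$ by (E1), and Lemma 2.2(b) gives $v\in C_t(Z)$.

*Groups of times.* Divide the far times into $O(\log n)$ classes, according to the integer $c$ with $2^{c-1}<\delta_t\le2^c$. Fix a class. Call an index $j$ *strong* for $t$ if $|U_t(X_j)|\ge3\delta_t$. For such $j$, let $\mathrm{end}_j(t)$ be the largest $t'\ge t$ with
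$$\Big|\bigcup\{\Gamma_t(v):v\in X_j,\ a_{X_j}(v)\le t,\ e(v)>t'\}\Big|\ge2^c .$$
This has two consequences.

1. By (E2), the set $X_j$ satisfies all times of the class in $[t,\mathrm{end}_j(t)]$.
2. By maximality, the sets $\Gamma_t(v)$ with $v\in X_j$ and $a_{X_j}(v)\le t<e(v)\le\mathrm{end}_j(t)+1$ cover at least $3\delta_t-2^c\ge\delta_t$ vertices. All of these are outside $C_t(S)$.

Let $\mathrm{end}(t)$ be the minimum of $\mathrm{end}_j(t)$ over the indices strong for $t$. We partition the class into groups greedily. Let $p_i$ be its first time not yet grouped. Among the times $t\le p_i$ of the class, let $t_i$ maximize $\mathrm{end}(t)$, and put $q_i=\mathrm{end}(t_i)\ge p_i$. Group $i$ consists of the times of the class in $[p_i,q_i]$.

The *window* of group $i$ is $(p_i,q_{i+1}+1]$, where we set $q_{i+1}=n$ for the last group. Every $t$ in group $i$ has $\mathrm{end}(t)\le q_{i+1}$, by the choice of $t_{i+1}$. Also $p_{i+2}\ge q_{i+1}+1$, so any time lies in at most two windows of the class.

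*Selection and repair.* Choose $\lceil3\log\log n\rceil$ indices independently and uniformly, and let $Z$ be the union of their sets $X_j$. Group $i$ *fails* if no chosen index is strong for $t_i$. This happens with probability at most $1/\log^3n$. A group that does not fail is satisfied, by consequence 1.

For each failed group and every $j$, add to $Z$ all paths $\Pi_j(v)$ with $e(v)$ in the window of the group. Let $t$ belong to this group, and let $j$ attain $\mathrm{end}(t)$. The window contains $(t,\mathrm{end}_j(t)+1]$. So $(**)$ and consequence 2 show that $Z$ satisfies $t$.

Over all classes, $e(v)$ lies in $O(\log n)$ windows. Each path is therefore added with probability $O(1/\log^2n)$. By (5), the expected cost of all repairs is $O(\sum_j|X_j|/\log n)$, which is $O(\sum_j|X_j|/M)$. Adding the cost of the chosen sets, in which $S$ is counted only once, proves the lemma. ∎

### 3.5 The algorithm

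> **ALGORITHM 1: SampleAndRepair**
>
> **Input:** $G$, $\theta$, an anchor $s$ and a bound $k$.
> **Output:** A candidate seed set.
>
> 1. Use Lemmas 2.4 and 3.3 to find a base set $S$ and a light solution of (LP).
> 2. Form $M=\Theta(\log n)$ independent sets $X_j$, each the union of $S$ with $\lceil256K\rceil$ samples. Abandon the run if they violate the hypothesis of Lemma 3.7.
> 3. Compute $Z$ by Lemma 3.7.
> 4. In each of $\Theta(\log n)$ rounds, add every vertex $v$ to $Z$ independently with probability $x_v$.
> 5. Return $Z$.

**Theorem 3.8.** *For fixed $\varepsilon$, Algorithm 1 runs in polynomial time. If a target exists, then with probability at least $1/2$ it returns a good set of size $O(k\log n+kH\log^\varepsilon n)$.*

*Proof.* We have shown that each step takes polynomial time. Choose the constants in Steps 2 and 4 large enough. By Corollary 3.6(a), a Chernoff bound and a union bound, the run is abandoned with probability at most $1/n$. Otherwise, Step 3 satisfies all far times. By Corollary 3.6(b), Step 4 satisfies all near times with probability at least $1-1/n$. The remaining times are satisfied by $S$.

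Step 4 adds $O(k\log n)$ vertices in expectation, and $|S|=O(k\log n)$. Counting an abandoned run as having size zero, Lemma 3.7 bounds the expected size of the output by
$$O\big(k\log n+K\Phi\log\log n\big)=O\big(k\log n+kH\log^{\varepsilon/2}n\,(\log\log n)^4\big).$$
Markov's inequality completes the proof. ∎

## 4 An $O(\log n+l)$ approximation algorithm

If $t\ge\theta_l$, then $F_t=V$, and every set containing $s$ satisfies $t$. Any other time $t$ has $F_t=F_{\theta_i-1}$ for some $i$ with $\theta_i-1\ge t$. So a set is good once it satisfies the $l$ times $\theta_i-1$. As in [19], we handle these times separately. With a suitable base set, each costs only $O(k)$ seeds.

We use the following result of Blum et al. [4] on *rooted orienteering*. The input is an undirected graph with nonnegative edge lengths and nonnegative integer vertex prizes, a root, and a length bound. In deterministic polynomial time, one can find a walk from the root that respects the bound and collects at least a quarter of the largest prize of any such walk. The next lemma combines this with the greedy profits of [18].

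**Lemma 4.1.** *Given $Z\ni s$ and a time $t$, one can find in deterministic polynomial time a set $Y$ with $|Y|\le8k$ such that, for every target $X$,*
$$|C_t(Z\cup Y)\setminus C_t(Z)|\ge\tfrac18\,|C_t(X)\setminus C_t(Z)|.$$

*Proof.* Repeatedly choose an unprocessed vertex $v$ for which $\Gamma_t(v)\setminus C_t(Z)$ has the most unassigned vertices. Assign these vertices to $v$, and let their number be its prize $\pi(v)$. When all vertices are processed, run the orienteering algorithm with root $s$, distances $d_t$ and bound $8k$. Obtain $Y$ by buying the links along the resulting walk. The component of $s$ gains at least as many vertices as the walk has prize.

Fix a target $X$, and suppose that $A=C_t(X)\setminus C_t(Z)$ is nonempty. It remains to exhibit a walk of length at most $8k$ and prize at least $|A|/2$. Call a vertex *useful* if some element of $A$ is assigned to it. Let $X'$ consist of the first $k$ useful vertices, or all of them if there are fewer.

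Suppose that $\pi(X')<|A|/2$. All of $A$ is eventually assigned, so $|X'|=k$. Whenever a vertex of $X'$ was chosen, more than half of $A$ was unassigned. By (1), some vertex of $X$ could then have received more than $|A|/(2k)$ vertices. Each vertex of $X'$ therefore has prize above $|A|/(2k)$, a contradiction. Hence $\pi(X')\ge|A|/2$.

By Lemma 2.2, visiting $X\cap C_t(X)$ in order of position takes length at most $4k$. For each useful $v$, the set $\Gamma_t(v)$ meets $\Gamma_t(v')$ for some $v'\in X\cap C_t(X)$, so $d_t(v,v')\le2$. Detours to all of $X'$ add at most $4k$. ∎

> **ALGORITHM 2: ExtendOrCut**
>
> **Input:** $G$, $\theta$, $s$, $k$ and a base set $S$.
> **Output:** A good set, or a cut for $S$.
>
> 1. Set $Z=S$.
> 2. For $t=\theta_1-1,\dots,\theta_l-1$, repeat the following while $|C_t(Z)|<t$:
>    - Compute $Y$ by Lemma 4.1.
>    - If $|C_t(Z\cup Y)\setminus C_t(Z)|\ge\delta_t/16$, add $Y$ to $Z$.
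>    - Otherwise, return the uniform vector on the pairs $(u,t)$ with $u\in C_t(Z)\setminus C_t(S)$.
> 3. Accept $S$ and return $Z$.

**Theorem 4.2.** *TD has a deterministic polynomial-time $O(\log n+l)$-approximation algorithm.*

*Proof.* Suppose that Algorithm 2 returns a vector $\lambda$ at time $t$. Let $U=C_t(Z)\setminus C_t(S)$, so that $|U|<\delta_t$. By Lemma 4.1, every target $X$ has $|C_t(X)\setminus C_t(Z)|<\delta_t/2$. Since $|C_t(X)\setminus C_t(S)|\ge\delta_t$, it follows that $|C_t(X)\cap U|>\delta_t/2$. Thus $U$ is nonempty and $\lambda\cdot y^X>1/2$, so $\lambda$ is a cut.

The algorithm adds at most $16$ sets $Y$ for each of the $l$ times. If it accepts, then $Z$ is good and $|Z|\le|S|+128kl$. By Lemma 2.4, we can find an accepted set of size $O(k\log n)$. Lemma 2.1 gives the claimed ratio. ∎

*Proof of Theorem 1.* We may assume that $\varepsilon\le1$. For each $s$ and $k$, run Algorithm 1 independently $\lceil\log n\rceil$ times. Also run the algorithm of Theorem 4.2, and return the smallest good set found. By Lemma 2.1, this set is feasible, and a target exists for some $s$ and some $k\le3\,\mathrm{opt}$. For this $k$, we have $H=O(\log(1+\min\{r,\mathrm{opt}\}))$. The result follows from Theorems 3.8 and 4.2. ∎

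## 5 Further Work

The main remaining question is whether TD has a polynomial-time $O(\log n)$-approximation on all instances. Apart from powers of $\log\log n$, our extra factor has two sources: the spacing of the checkpoints, and the restriction to a constant number of nested routes. Both serve to keep the number of states polynomial.

It would also be useful to have a deterministic combinatorial algorithm with a comparable ratio and a practical running time. Finally, our results concern unit seed costs. With general costs, connected activation orders can be arbitrarily worse than optimal [19], so already Lemma 2.1 would need a replacement.
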